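# A Note on the Limits of Integral Covering Augmentation for Graphic Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Optimal covering augmentation* raises the edge weights of a graph as far as possible without raising its fractional arboricity. The greedy algorithm of Patkar and Narayanan [10] solves this problem exactly, with fractional increments. We determine how far their result extends to integer increments. For every $\epsilon>0$, it is NP-hard to approximate the largest integral augmentation of an $n$-vertex graph within $n^{1/2-\epsilon}$, even for simple graphs with unit weights and fractional arboricity below $2+\epsilon$. We match the exponent: for positive integer weights, we give a randomized polynomial time algorithm with ratio $O(\sqrt{n\log n})$. The greedy method can lose a factor $\Omega(n)$ on such inputs.

**keywords:** Graphic Polymatroids, Fractional Arboricity, Hardness of Approximation, Randomized Algorithms.

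## 1 Introduction

Let $G(V,E,w)$ be a loopless graph with $n$ vertices, $m\ge1$ edges and positive edge weights $w$. The weights are **integers** unless we say otherwise. Let $r(.)$ be the rank function of $G$, and let $\mathcal E(U)$ be the set of edges with both ends in $U\subseteq V$. The graphic polymatroid $GP(\lambda)$ consists of the vectors $y\ge0$ with $y(X)\le\lambda r(X)$ for all $X\subseteq E$. Equivalently, $y(\mathcal E(U))\le\lambda(|U|-1)$ for all nonempty $U$. The *fractional arboricity* $\sigma$ is the least $\lambda$ with $w\in GP(\lambda)$. It is a rational number $\sigma\ge1$ whose denominator $q$ is less than $n$.

Gabow [5] showed how to find a largest $z\ge0$ with $w+z\in GP(\sigma)$. Patkar and Narayanan [10] did the same with $O(n)$ ordinary maximum flow computations. Their algorithm, Modified-Greedy, raises at most $n-1$ edges, by multiples of $1/q$. For polynomially bounded weights, $\sigma$ and the associated partition problems can now be handled in randomized almost linear time [4].

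When weights count parallel edges, an increment ought to be a whole number. This leads to *integral covering augmentation*:

**System 1** $\quad z\in\mathbf Z_+^E$, $\ w+z\in GP(\sigma)$, *and $z(E)$ is maximum.*

We call $z$ *feasible* if it meets the first two conditions, and we write OPT for the maximum. For $q=1$, Modified-Greedy solves System 1. In general one unit of $z$ takes $q$ units of an integral polymatroid, so System 1 is a case of matroid $q$-parity. The known guarantees for that problem are proportional to $q$ (see Lee, Sviridenko and Vondrák [9]), and here $q$ can be of order $n$. We know of no earlier bound that is sublinear in $n$.

Two related questions have been studied. Truong and Poggi-Corradini [13] ask which edges can be added under an integer bound on the arboricity. Bentert et al. [3] show that deleting the fewest edges to meet a bound on subgraph density is NP-hard for most bounds that are not half-integral.

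In this paper we show that the approximation exponent of System 1 is exactly $1/2$, unless NP $\subseteq$ BPP. Theorem 1 is the lower bound. It holds arbitrarily close to $\sigma=2$, although for $\sigma<2$ no edge can be raised at all. Theorem 2 shows that the exponent cannot be increased. The same exponent is known for set packing [7], and our lower bound encodes the standard hard instances of that problem. Most of the work is in the upper bound, because System 1 has exponentially many constraints and no explicit sets to pack.

## 2 Preliminaries and Notation

We identify an element with its unit vector, and a sequence $S=(e_1,\dots,e_t)$ with the vector $e_1+\dots+e_t$. We write $[\,\cdot\,]$ for the indicator of a statement. The inequality $r(A)\ge r(A\cap X)+r_{G/X}(A-X)$ gives the following.

**Lemma 1** *Let $X\subseteq E$. Suppose $y$ restricted to $X$ lies in $GP(\lambda)$ of the subgraph $X$, and $y$ restricted to $E-X$ lies in $GP(\lambda)$ of $G/X$. Then $y\in GP(\lambda)$.*

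A submodular function $f$ has a unique smallest minimizer, which can be found in polynomial time [6]. For $z\ge0$, define the *load*
$$L_f(z)=\min_X f(X)-\min_X\,(f(X)-z(X))\ \ge 0 .$$
If $f=\sigma r-w$ and $z$ is integral, then $L_f(z)=0$ when $z$ is feasible, and $L_f(z)\ge1/q>1/n$ otherwise.

For submodular $f$ and $g$, we call $g$ *tighter* than $f$ if $f-g$ is nondecreasing. The next lemma is standard (see Topkis [12]).

**Lemma 2** *Let $g$ be tighter than $f$.*

*(a) If $X'$ minimizes $g$, then $f(X\cap X')\le f(X)$ for every $X$. In particular, $X'$ contains the smallest minimizer of $f$.*

*(b) $L_f(z)\le L_g(z)$ for every $z\ge0$.*

**Proof:** For all $X,X'$,
$$f(X)-f(X\cap X')\ge g(X)-g(X\cap X')\ge g(X\cup X')-g(X').$$
This gives (a). For (b), let $X$ minimize $f-z$, let $X'$ minimize $g$, and use $z(X)\le z(X\cup X')$. **q.e.d**

The definition of load telescopes:
$$L_f(S)=\sum_{j}L_{f-e_1-\dots-e_{j-1}}(e_j).\tag{1}$$
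Hence, by Lemma 2(b), the *interaction* $I_f(S)=L_f(S)-\sum_jL_f(e_j)$ is nonnegative.

We represent an edge by the sum of the unit vectors of its ends in $\mathbb V=GF(2)^V$. Then $r(X)$ is the dimension of the span $\langle X\rangle$. For a subspace $Z$, put
$$r_Z(X)=\dim(\langle X\rangle+Z)-\dim Z,$$
and let $E_Z$ be the set of edges whose vectors lie in $Z$. A function $\lambda r_Z-a$, with $\lambda\ge0$ and $a$ modular, becomes tighter when we lower $\lambda$, enlarge $Z$ or raise $a$.

## 3 Lower Bound for Integral Covering Augmentation

We use the theorem of Håstad [8], in the form due to Zuckerman [15]: for every $\epsilon>0$, it is NP-hard to approximate the independence number $\alpha(H)$ of an $N$-vertex graph $H$ within $N^{1-\epsilon}$.

**Theorem 1** *For every $\epsilon>0$, it is NP-hard to approximate OPT within $n^{1/2-\epsilon}$. This holds even for simple connected graphs with unit weights and $2<\sigma<2+\epsilon$.*

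### 3.1 Construction of the Hard Instances

Let $H$ be a simple graph with $N\ge4$ vertices. Let $q$ be the even one of $N-1$ and $N$. For each vertex $v$ of $H$, form a set $D_v$ of exactly $q$ *points*. It consists of the edges of $H$ at $v$, padded with points that belong to no other set. Thus distinct sets $D_v,D_{v'}$ meet exactly when $v$ and $v'$ are adjacent.

The graph $G$ has unit weights and three kinds of parts.

- The *core* $K$ is a wheel with $q$ rim vertices, together with one chord of the rim. It has $q+1$ vertices and $2q+1$ edges.
- Each point is a vertex, joined to two different vertices of $K$.
- Each $v$ has a *ring* $R_v$, which is a cycle $c_0,\dots,c_{q-1}$ of new vertices. A perfect matching of *spokes* joins $R_v$ to $D_v$, and one more edge joins $c_0$ to $K$. These $2q+1$ edges *belong* to $v$. Let $e_v$ be the spoke at $c_{q/2}$.

The graph is simple and connected, and $n\le q+1+2Nq\le3N^2$.

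**Lemma 3** *$G$ has fractional arboricity $2+1/q$, and $\mathrm{OPT}=\alpha(H)$.*

An approximation within $n^{1/2-\epsilon}$ therefore approximates $\alpha(H)$ within $N^{1-\epsilon}$ for large $N$. So Lemma 3 proves Theorem 1.

### 3.2 Correctness of the Construction

**Proof of Lemma 3:** Put $\sigma=2+1/q$. Let $T$ be an independent set of $H$, and let $z=\sum_{v\in T}e_v$. We build $G$ in blocks, in this order:

1. the core;
2. the sets $D_v\cup R_v$ for $v\in T$, which are disjoint;
3. the remaining points, one at a time;
4. the remaining rings, one at a time.

When a block is added, we contract all earlier vertices to a single vertex. A block of type 3 is then a pair of parallel edges, of total weight $2\le\sigma$. A block of type 1 or 4 is a wheel with $q$ rim vertices and one extra edge. Appendix 6.1 checks that these wheels, and the blocks of type 2 with $e_v$ doubled, lie in $GP(\sigma)$.

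By Lemma 1, $w+z\in GP(\sigma)$. The core has exactly $\sigma q$ edges, so $\sigma$ is the fractional arboricity. It follows that $\mathrm{OPT}\ge\alpha(H)$.

Conversely, let $z$ be feasible. Call $\sigma(|U|-1)-w(\mathcal E(U))$ the *slack* of $U$. The core has slack $0$, and the core with one point has slack $1/q$. So $z$ is supported on edges that belong to vertices of $H$.

For any vertex set $T$ of $H$, the set $K\cup\bigcup_{v\in T}(D_v\cup R_v)$ has slack $|\bigcup_{v\in T}D_v|/q$. This equals $1$ for a single vertex, and it is less than $2$ for two adjacent vertices. Hence the edges of each vertex receive at most one unit in total, and the vertices that receive a unit are independent. Thus $z(E)\le\alpha(H)$. **q.e.d**

Two further examples show what an algorithm must overcome. They are verified in Appendix 6.2.

**Proposition 1** *For every $q\ge3$ there is a graph with integer weights and $n=3q$ that has $\mathrm{OPT}\ge q-1$ and a maximal feasible vector of total $1$. For a suitable edge order, rounding down the output of Modified-Greedy gives this vector.*

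**Proposition 2** *If $w$ may be any positive rational vector, then for every $\epsilon>0$ it is NP-hard to approximate OPT within $n^{1-\epsilon}$.*

## 4 A Matching Algorithm for Integer Weights

**Theorem 2** *For graphs with positive integer weights, there is a randomized polynomial time algorithm that always returns a feasible $z$, and with probability at least $1/2$ returns one with $z(E)=\Omega(\mathrm{OPT}/\sqrt{n\log n})$.*

The success probability can be raised by repetition. The algorithm draws a sample of edges from a distribution $x$. If the sample is infeasible, it searches for a valid inequality that $x$ violates, and corrects $x$ by multiplicative weights [1]. The search uses an averaging argument known from correlation rounding [2, 11]. It also glues copies of the graph along a subspace, in the spirit of the copy construction of Zhang and Yeung [14].

For a subspace $Z\subseteq\mathbb V$ and $0<\eta\le1$, define on subsets of $E$
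$$f_{Z,\eta}=(\sigma-\eta)r_Z-w .$$
This function is tighter than $\sigma r-w$. We call $(Z,\eta)$ a *state* if $E_Z$ minimizes $f_{Z,\eta}$. Equivalently, $w(X)\le(\sigma-\eta)r_Z(X)$ for all $X\subseteq E-E_Z$. The *budget* of a state is
$$u(Z,\eta)=(\sigma-\eta)\dim Z-w(E_Z)+\eta n .$$
It is positive, because $w(E_Z)\le\sigma r(E_Z)$ and $r(E_Z)<n$.

**Lemma 4** *If $(Z,\eta)$ is a state, $f=f_{Z,\eta}$ and $z$ is feasible, then $\sum_e z(e)L_f(e)\le u(Z,\eta)$.*

**Proof:** For every $X$,
$$f(X)-z(X)\ge(\sigma-\eta)(r(X)-\dim Z)-\sigma r(X)\ge-(\sigma-\eta)\dim Z-\eta n .$$
Since $\min f=-w(E_Z)$, we get $L_f(z)\le u(Z,\eta)$. The interaction is nonnegative, so the claim follows. **q.e.d**

Let $k\le n$ be a target value, and put
$$J=\lceil\log_3(8n^2)\rceil,\qquad t=\Big\lfloor\frac{k}{84\sqrt{Jn}}\Big\rfloor,\qquad b=\Big\lfloor\frac{k}{12t}\Big\rfloor,\qquad M=bt .$$
We only use values of $k$ with $t\ge1$. Then $b\ge k/(24t)$ and $M\le k/12$.

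Given a state, write $\mathbb V=Z\oplus C$. Form the space $Z\oplus C_1\oplus\dots\oplus C_M$, where each $C_j$ is a copy of $C$. Let $\phi_j$ be the natural isomorphism from $\mathbb V$ to $Z\oplus C_j$; it is the identity on $Z$.

The *glued ground set* $\tilde E$ consists of $E_Z$ and of $M$ copies of $E-E_Z$. The $j$-th copy $e^{(j)}$ of an edge $e$ has vector $\phi_j(e)$ and weight $w(e)$. For $e\in E_Z$, all the $e^{(j)}$ denote the single element $e$. We keep the symbols $r$ and $r_Z$ on $\tilde E$. For edges $e_1,e_2,\dots$, put
$$\tilde e_j=e_j^{(j)},\qquad \Pi_i=\tilde e_1+\dots+\tilde e_i .$$

**Procedure Refine$(Z,\eta)$**

```
choose i uniformly from {0, t, 2t, ..., (b-1)t}
draw e_1, ..., e_i independently from x
let Y_i be the smallest minimizer of (σ-η)r - w - Π_i on the glued ground set
return (span(Y_i) ∩ Z, η/3)
```

Lemma 6 will show that Refine returns a state. The *mean load* of a state is $\ell(Z,\eta)=\sum_e x(e)L_{f_{Z,\eta}}(e)$. The state is *overloaded* if $\ell(Z,\eta)>4u(Z,\eta)/k$. Let $E^*$ be the set of edges whose unit vectors are feasible, and assume it is nonempty.

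**Algorithm Integral-Augment$(k)$**

```
μ(e) = 1 for every e in E*
repeat 4(⌊k ln m⌋ + 1) times                    (one trial)
    x = μ / μ(E*)
    draw a sequence S of t edges independently from x
    if S is feasible, return S
    Z_0 = the whole space, η_0 = 1
    for s = 1, ..., J:  (Z_s, η_s) = Refine(Z_{s-1}, η_{s-1})
    if one of the states 1, ..., J is overloaded
        take the first one, with function f and budget u
        μ(e) = μ(e)(1 - L_f(e)/(2u)) for every e in E*
endrepeat
```

The analysis rests on one lemma, which is proved in Sections 4.2 to 4.4.

**Lemma 5** *For every distribution $x$, a trial returns $S$ or updates $\mu$ with probability at least $1/2$.*

### 4.1 Bound on the Number of Trials

**Proof of Theorem 2:** Suppose $k\le\mathrm{OPT}$, and fix a feasible $z$ with $z(E)=k$. Its support lies in $E^*$. By Lemma 4, $L_f(e)\le u$ for every $e\in E^*$, so $\mu$ stays positive.

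An update multiplies $\mu(E^*)$ by at most $1-2/k\le\exp(-2/k)$. Now consider the geometric mean $\prod_e\mu(e)^{z(e)/k}$. Since $1-y/2\ge\exp(-y)$ on $[0,1]$, Lemma 4 shows that an update multiplies it by at least $\exp(-1/k)$. This mean starts at $1$ and never exceeds $\mu(E^*)$, which starts at no more than $m$. So there are at most $k\ln m$ updates.

By Lemma 5, the expected number of trials until a return is at most $2(\lfloor k\ln m\rfloor+1)$. By Markov's inequality, the algorithm returns a feasible vector of total $t$ with probability at least $1/2$.

If $E^*$ is empty, then $\mathrm{OPT}=0$. Otherwise we output the best of the following:

- one edge of $E^*$;
- the output of Modified-Greedy, rounded down;
- the results of Integral-Augment$(k)$ for all $k\le n$ with $t\ge1$.

The second has total at least $\mathrm{OPT}-(n-1)$, which is at least $\mathrm{OPT}/2$ when $\mathrm{OPT}\ge2n$. If $\mathrm{OPT}<2n$, consider $k=\min(\mathrm{OPT},n)$. With probability at least $1/2$ we obtain a total of at least
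$$\max(1,t)\ge\frac{\mathrm{OPT}}{336\sqrt{Jn}} .$$
Each trial uses linear algebra over $GF(2)$ and submodular minimization on at most $nm$ elements. All numbers have polynomial length. **q.e.d**

### 4.2 Properties of the Refinement Step

Fix a state $(Z,\eta)$, and write $f=f_{Z,\eta}$ and $\ell=\ell(Z,\eta)$. For the analysis we draw all of $e_1,\dots,e_M$ independently from $x$, and define $Y_i$ for every $i<M$. We first record three facts.

**(F1)** $Y_i\subseteq Y_{i+1}$. This is Lemma 2(a).

**(F2)** $Y_i$ contains every element of $\tilde E$ in its span. This holds because the weights are positive.

**(F3)** $\langle Y_i\rangle\subseteq Z\oplus C_1\oplus\dots\oplus C_i$. To see this, consider the tighter function $(\sigma-\eta)r_Z-w-\Pi_i$. It is a sum of a modular function on $E_Z$ and one function for each copy of $E-E_Z$. Since $(Z,\eta)$ is a state, it has a minimizer that avoids the copies of $E-E_Z$ after the $i$-th. By Lemma 2(a), that minimizer contains $Y_i$.

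On subsets of $\tilde E$, define
$$g_i(X)=(\sigma-\tfrac23\eta)\,r(X\cup Y_i)-w(X)-\Pi_i(X).$$

**Lemma 6** *Let $i$ be chosen as in Refine. Put $Z'=\langle Y_i\rangle\cap Z$ and $\tilde S=(\tilde e_{i+1},\dots,\tilde e_{i+t})$. Then*

*(a) $(Z',\eta/3)$ is a state;*

*(b) $\mathbf E\,u(Z',\eta/3)\le\eta n+M\ell/2$;*

*(c) $\mathbf E\,I_{g_i}(\tilde S)\le t\ell/b$.*

**Proof:** (a) Let $X\subseteq E-E_{Z'}$, and let $X'$ be its $M$-th copy. By (F3), $\langle Y_i\rangle\cap\phi_M(\mathbb V)=Z'$. Hence $X'$ is disjoint from $Y_i$, and $r(X'\cup Y_i)-r(Y_i)=r_{Z'}(X)$. As $Y_i$ is a minimizer,
$$w(X)\le(\sigma-\eta)r_{Z'}(X)\le(\sigma-\eta/3)r_{Z'}(X).$$

(b) By (F2) and (F3), $Y_i$ consists of $E_{Z'}$ and, for each $j\le i$, the $j$-th copy of some $X_j\subseteq E-E_Z$. Moreover $r(Y_i)=\dim Z'+\sum_{j\le i}r_Z(X_j)$. The minimized function is $0$ on the empty set, so it is at most $0$ on $Y_i$. Therefore
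$$(\sigma-\eta)\dim Z'-w(E_{Z'})\le\sum_{j\le i}\Big(w(X_j)+[\tilde e_j\in Y_i]-(\sigma-\eta)r_Z(X_j)\Big)\le\sum_{j\le i}L_f(e_j).$$
The last step evaluates $f-e_j$ on $E_Z\cup X_j$. Since $\dim Z'\le n$, we get $u(Z',\eta/3)\le\eta n+\sum_{j\le i}L_f(e_j)$. Finally, $\mathbf E\,i\le M/2$.

(c) For fixed $i<j\le M$, let $\beta_i=\mathbf E\,L_{g_i}(\tilde e_j)$. By (F3), the copies after the $i$-th are interchangeable, so $\beta_i$ does not depend on $j$. By (F1), $g_{i+1}$ is tighter than $g_i-\tilde e_{i+1}$. So Lemma 2(b) gives $0\le\beta_0\le\dots\le\beta_{M-1}$.

With $Z^+=Z\oplus C_1\oplus\dots\oplus C_i$, the function $(\sigma-\eta)r_{Z^+}-w-\Pi_i$ is tighter than $g_i$. It splits over the copies, and the load of $\tilde e_j$ in it is $L_f(e_j)$. Thus $\beta_i\le\ell$.

For fixed $i$, equation (1) and Lemma 2(b) give
$$I_{g_i}(\tilde S)\le\sum_{j=i+1}^{i+t}\big(L_{g_{j-1}}(\tilde e_j)-L_{g_i}(\tilde e_j)\big).$$
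The right side has expectation at most $t(\beta_{i+t-1}-\beta_i)$. Over the $b$ choices of $i$, these differences of the $\beta$'s add up to at most $\ell$. **q.e.d**

### 4.3 From Small Interaction to Exact Separation

Lemma 6 only makes the interaction small, whereas feasibility is an exact condition. The next lemma closes this gap. Its proof uses that every weight is at least $1$; Proposition 2 shows that some such assumption is needed.

**Lemma 7** *Let $\rho$ be a matroid rank function on $\Omega$, let $a\ge1$ be a weight vector, and put $h=\lambda\rho-a$. Suppose that $0<\delta\le\min(1,\lambda)$ and $h\ge\delta\rho$. Let $S=(e_1,\dots,e_t)$ satisfy $I_h(S)<\delta$. Then there are disjoint sets $P_1,\dots,P_t$, with union $A$, such that*

*(i) $\rho(A)=\sum_j\rho(P_j)$;*

*(ii) $e_j\in A$ implies $e_j\in P_j$;*

*(iii) every minimizer of $h+\delta\rho-S$ is contained in $A$.*

**Proof:** The matroid has no loops, since a loop would make $h$ negative. Hence $\min h=0$, and $h(X)\ge\delta$ for nonempty $X$. Let $P_j$ minimize $h-e_j$. Put $A_j=P_1\cup\dots\cup P_j$, $B_j=A_{j-1}\cap P_j$ and
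$$d_j=\rho(A_{j-1})+\rho(P_j)-\rho(A_j)-\rho(B_j),$$
which is a nonnegative integer. Then $h(A)=\sum_j\big(h(P_j)-h(B_j)-\lambda d_j\big)$, and so
$$-L_h(S)\le h(A)-S(A)=-\sum_jL_h(e_j)-\sum_j\big(h(B_j)+\lambda d_j+[e_j\in A-P_j]\big).$$
The last sum is therefore at most $I_h(S)<\delta$. Each of its terms is either $0$ or at least $\delta$, so all of them vanish. This gives disjointness, (i) and (ii). It also gives
$$(h-S)(A)<\min(h-S)+\delta.\tag{2}$$

Let $X$ minimize $h+\delta\rho-S$. By submodularity, this function is no larger on $A\cup X$ than on $A$. Hence
$$(h-S)(A\cup X)\le(h-S)(A)-\delta\big(\rho(A\cup X)-\rho(A)\big).$$
By (2), $\rho(A\cup X)=\rho(A)$. Then $(h-S)(A\cup X)\le(h-S)(A)-a(X-A)$, and (2) gives $a(X-A)<\delta\le1$. So $X\subseteq A$. **q.e.d**

We say that a sequence $S=(s_1,\dots,s_t)$ of edges is *separated* in a state $(Z,\eta)$ if there are disjoint sets $P_1,\dots,P_t\subseteq E-E_Z$ with the following properties. Here $A=E_Z\cup P_1\cup\dots\cup P_t$.

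**(S1)** $r_Z(A)=\sum_jr_Z(P_j)$.

**(S2)** $s_j\in A$ implies $s_j\in E_Z\cup P_j$.

**(S3)** $A$ contains a minimizer of $f_{Z,\eta}-S$.

The additivity in (S1) passes to subsets of the $P_j$. Every $S$ is separated in the initial state $(\mathbb V,1)$, with all $P_j$ empty.

Suppose $S$ is separated, and write $f=f_{Z,\eta}$. Let $X\subseteq A$ minimize $f-S$; it contains $E_Z$. Put $X_j=E_Z\cup(X\cap P_j)$. By (S1) and (S2),
$$L_f(S)=\sum_j\big([s_j\in X_j]-f(X_j)+f(E_Z)\big)\le\sum_jL_f(s_j).\tag{3}$$

**Lemma 8** *In the setting of Lemma 6, let $S=(s_1,\dots,s_t)$ with $s_j=e_{i+j}$. If $S$ is separated in $(Z,\eta)$ and $I_{g_i}(\tilde S)<\eta/3$, then $S$ is separated in $(Z',\eta/3)$.*

**Proof:** Write $Y=Y_i$. We first apply Lemma 7 on $\Omega=\tilde E-Y$, with
$$\rho(X)=r(X\cup Y)-r(Y),\qquad a=w+\Pi_i,\qquad\lambda=\sigma-\tfrac23\eta,\qquad\delta=\eta/3 .$$
The condition $h\ge\delta\rho$ reads $(\sigma-\eta)\rho\ge a$, and it holds because $Y$ is a minimizer.

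A term of $\tilde S$ that lies in $Y$ adds exactly $1$ both to the joint load and to the sum of the single loads. Omitting such terms does not change the interaction, so the remaining terms have interaction less than $\delta$ for $h$. Lemma 7 gives sets $\tilde P_1,\dots,\tilde P_t\subseteq\Omega$, where we take $\tilde P_j=\emptyset$ for an omitted term.

Next let $P_1,\dots,P_t$ and $A$ witness the separation in $(Z,\eta)$. Define $\psi:A\to\tilde E$ by $\psi(e)=e$ on $E_Z$ and $\psi(e)=e^{(i+j)}$ on $P_j$. By (S1), the spaces $Z+\langle P_j\rangle$ are independent modulo $Z$. So $\psi$ extends to an injective linear map on $Z+\langle A\rangle$ that agrees with $\phi_{i+j}$ on $Z+\langle P_j\rangle$.

The image of this map contains $Z$ and lies in $Z\oplus C_{i+1}\oplus\dots\oplus C_{i+t}$. By (F3), it meets $\langle Y\rangle$ exactly in $Z'$. Hence $\psi(e)\in Y$ exactly when $e\in E_{Z'}$, and
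$$\rho(\psi(X))=r_{Z'}(X)\qquad\text{for }X\subseteq A-E_{Z'}.\tag{4}$$
By (S2), $\psi(s_j)=\tilde e_{i+j}$ whenever $s_j\in A$. So $S(X)=\tilde S(\psi(X))$ for all $X\subseteq A$.

Put $P'_j=\{e\in A:\psi(e)\in\tilde P_j\}$. These are disjoint subsets of $E-E_{Z'}$. For them, (S1) follows from (4) and Lemma 7(i), and (S2) follows from Lemma 7(ii).

It remains to prove (S3). The function $f_{Z,\eta}-S$ is tighter than $f_{Z',\eta/3}-S$. By Lemma 2(a), the latter has a minimizer inside $A$. Write it as $E_{Z'}\cup X$ with $X\subseteq A-E_{Z'}$. On subsets of $\Omega$, define
$$h'=(\sigma-\eta/3)\rho-w-\tilde S .$$
By (4), for every $X'\subseteq A-E_{Z'}$, the value of $f_{Z',\eta/3}-S$ on $E_{Z'}\cup X'$ is $h'(\psi(X'))$ plus a constant.

The function $h'-\Pi_i=h+\delta\rho-\tilde S$ is tighter than $h'$. Let $\tilde X$ minimize it. By Lemma 7(iii), $\tilde X\subseteq\bigcup_j\tilde P_j$. By Lemma 2(a), $h'(\psi(X)\cap\tilde X)\le h'(\psi(X))$. Hence $E_{Z'}\cup\{e\in X:\psi(e)\in\tilde X\}$ also minimizes $f_{Z',\eta/3}-S$. This set lies in $E_{Z'}\cup\bigcup_jP'_j$, as required. **q.e.d**

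### 4.4 Correctness of a Single Trial

**Proof of Lemma 5:** We may suppose that the states are generated whether or not $S$ is feasible. They are then independent of $S$.

Let $\ell_s$ be the mean load of state $s$, and recall that $\eta_s=3^{-s}$. Let $\mathcal N_s$ be the event that none of the states $1,\dots,s$ is overloaded. Put $\gamma_s=\mathbf E\big(\ell_s\,[\mathcal N_s]\big)$. In the initial state every edge has load $1$, so $\gamma_0=1\le n/k$.

On $\mathcal N_{s+1}$ we have $\ell_{s+1}\le4u(Z_{s+1},\eta_{s+1})/k$. Lemma 6(b) and $M\le k/12$ give
$$\gamma_{s+1}\le\frac{4\eta_sn}{k}+\frac{\gamma_s}{6}.$$
By induction, $\gamma_s\le24\eta_sn/k$ for all $s$.

Suppose that $\mathcal N_J$ occurs and $S$ is infeasible. Since $S$ is separated in state $0$, one of two things happens.

*Case 1: for some $s<J$, $S$ is separated in state $s$ but not in state $s+1$.* Condition on the states $0,\dots,s$. The edges of $S$ are independent draws from $x$, and they are independent of the draws made by Refine. So they can serve as $e_{i+1},\dots,e_{i+t}$ in Lemma 6. By Lemma 8, this case requires $I_{g_i}(\tilde S)\ge\eta_s/3$. By Lemma 6(c) and Markov's inequality, that event and $\mathcal N_s$ both occur with probability at most
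$$\frac{3t\gamma_s}{b\eta_s}\le\frac{72tn}{bk}\le\frac{1728\,t^2n}{k^2}.$$
By the choice of $t$, the sum over the $J$ values of $s$ is at most $1728/84^2<1/4$.

*Case 2: $S$ is separated in state $J$.* Write $f=f_{Z_J,\eta_J}$. By Lemma 2(b) and (3),
$$1/n<L_{\sigma r-w}(S)\le L_f(S)\le\sum_jL_f(s_j).$$
By Markov's inequality, this and $\mathcal N_J$ both occur with probability at most
$$nt\gamma_J\le\frac{24\,n^2t}{3^Jk}\le\frac{2n^2}{3^J}\le\frac14 .$$

Thus, with probability at least $1/2$, either $S$ is feasible or some state is overloaded. **q.e.d**

## 5 Conclusions

The exact solution of covering augmentation does not extend to integer increments. For integer weights the best approximation exponent is $1/2$, unless NP $\subseteq$ BPP. We have not closed the gap in lower order factors between $n^{1/2-\epsilon}$ and $O(\sqrt{n\log n})$, and we do not know a deterministic algorithm with the latter ratio.

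## 6 Appendix

### 6.1 Feasibility of the Blocks in the Lower Bound

Here $\sigma=2+1/q$, with $q\ge4$ even. For a set $U$ of $j+1\ge2$ vertices of a block, call the weight of $\mathcal E(U)$ minus $2j$ the *surplus* of $U$. We must show that it is at most $j/q$.

*A wheel with one extra edge.* The whole block has $j=q$ and surplus $1$. A proper subset containing the hub spans $j$ edges at the hub and at most $j-1$ rim edges. A subset without the hub spans at most $j$ rim edges, or it is the whole rim, with $j+1\le2j-1$ edges. So a proper subset has surplus at most $0$, even with the extra edge.

*The block $D_v\cup R_v$ with $e_v$ doubled.* Let $o$ be the contracted vertex. Each point has two edges to $o$, and $c_0$ has one.

If $o\notin U$, then $U$ induces part of a cycle with pendant edges. Its weight is at most $j+1$, or at most $j+2$ if it contains the whole ring, in which case $j\ge3$. The surplus is at most $0$.

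If $o\in U$, put $Q=U\cap R_v$. The two edges from each point of $U$ to $o$ cancel that point's contribution to $2j$. So the surplus is
$$(\text{ring edges in }U)+(\text{spokes in }U)+[c_0\in U]+[e_v\in\mathcal E(U)]-2|Q| .$$
There are three cases.

- If $Q$ is empty, the surplus is $0$.
- If $Q$ is a nonempty proper subset of the ring, the surplus is at most $1$. Equality requires $Q$ to be a path through $c_0$ and $c_{q/2}$, with all its spokes in $U$. Then $j\ge2|Q|>q$.
- If $Q$ is the whole ring, then $j\ge q$ and the surplus is at most $2$. Equality requires all the spokes, and then $j=2q$.

### 6.2 Verification of the Two Examples

**Proof of Proposition 1:** Take two cycles, each with $q+1$ edges, that share only a vertex $o$. Let $y$ be a neighbour of $o$ on the second cycle, and let $e\ne oy$ be an edge of that cycle. Give $e$ weight $q-2$, and give all other cycle edges weight $q-1$. Add vertices $v_1,\dots,v_{q-1}$. Join each of them to $o$ with weight $q-2$ and to $y$ with weight $1$. Put $\sigma=q-1/q$.

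The vector $w+e$ lies in $GP(\sigma)$ by Lemma 1. Indeed, each cycle now has weight $q^2-1=\sigma q$, its paths have weight $q-1\le\sigma$ per edge, and each $v_i$ adds weight $q-1$. The first cycle shows that $\sigma$ is the fractional arboricity.

In $w+e$, both cycles have slack $0$, and the second cycle together with any $v_i$ has slack $1-1/q$. So $e$ is a maximal feasible vector. If Modified-Greedy starts with $e$, it raises $e$ by $1$ and every other edge by less than $1$.

Now raise all the edges $v_iy$ by $1$ instead, and consider the block $\{o,y,v_1,\dots,v_{q-1}\}$. A subset with $o$, $y$ and $j$ other vertices has weight $q-1+jq\le\sigma(j+1)$, because $j+1\le q$. Every other subset induces a forest with edge weights at most $q-1$.

After this block is contracted, the second cycle has $q$ edges and weight $q(q-1)-1\le\sigma(q-1)$. The first cycle is unchanged. By Lemma 1 the vector is feasible, so $\mathrm{OPT}\ge q-1$. **q.e.d**

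**Proof of Proposition 2:** Give each edge of a simple $N$-vertex graph $H$ weight $1/N$. Join a new vertex $o$ to each vertex of $H$ with weight $1/(2N)$. Put $\sigma=1+1/(2N)$, and attach to $o$ a pendant edge of weight $\sigma$. Then $n=N+2$.

For a vertex set $U$ of $H$, the slack of $U\cup\{o\}$ is $|U|-|\mathcal E(U)|/N$. Let $T$ be independent in $H$, and raise the edges from $o$ to $T$ by $1$. The slack becomes $|U-T|-|\mathcal E(U)|/N$. This is nonnegative, because every edge of $H$ has an end outside $T$. A nonempty $U$ itself spans weight at most $(|U|-1)/2$. The pendant vertex adds nothing to any slack when it is taken with $o$, and it only increases the slack otherwise. So this vector is feasible, and $\sigma$ is the fractional arboricity.

Conversely, the pendant edge and the edges of $H$ have slack less than $1$. Each other edge at $o$ has slack $1$, and $o$ with two adjacent vertices of $H$ has slack less than $2$. Hence $\mathrm{OPT}=\alpha(H)$, and the claim follows from [15]. **q.e.d**
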